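# Minimax Prediction and Tracking Errors of Cooperative Learning under Heterogeneous Computational Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned model of unknown robot dynamics returns its predictions late and is blocked while it computes. Existing analyses bound the error of particular rules for aggregating such predictions. This paper determines the smallest worst-case error that any rule can reach. For Euler–Lagrange robots with Hölder-smooth unknown dynamics, arbitrary computation times and arbitrary model accuracies, we give explicit formulas for the minimax prediction error and, under fixed feedback gains, the minimax tracking error. The upper and lower bounds agree up to constants that do not depend on the team.

The two errors obey different laws. With $n$ degrees of freedom, $N$ identical agents that serve one trajectory shorten the effective delay for prediction by a factor of at most $N^{1/(n+1)}$. For control the factor is $N$, up to a higher-order latency term, because late predictions can cancel earlier compensation errors. For purely online learning of Lipschitz dynamics with delay $\Delta$ and accuracy $\eta$, the optimal tracking error has order $\eta+\Delta/N+\Delta^2$. Every weighted average of the latest predictions has error at least of order $\Delta$, however large $N$ is.

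## I. Introduction

### A. Background

Robots in a multi-agent system often cancel unknown forces with a learned model, typically a Gaussian process (GP). An online GP can need tens of milliseconds per step, while the control loop runs at 1 kHz [4]. Each prediction therefore refers to a state that the robot has already left. A team has many processors, with different speeds and different models. The basic design question is how much of the delay it can remove by cooperating.

### B. Related Works

Dai, Lederer, Yang and Hirche [2] bound the tracking error of one system with Lipschitz dynamics by a multiple of $\eta+\Delta$. The analysis is extended to remote computation in [4] and to several asynchronous GP experts in [3].

Our starting point is the multi-robot study of Dai, Yang, Ren and Hirche [1]. They ask whether delayed predictions of neighbors help and how these should be used. They average the predictions with product-of-experts weights [5]. For identical agents and Hölder exponent $1/2$, their tracking bound is proportional to $\sqrt N(\eta+\sqrt\Delta)$. All of these are upper bounds for specific schemes, so they do not say how much cooperation can achieve.

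Several ideas used below have precedents. Staggered inference appears in real-time reinforcement learning [6], where the effects of throughput and latency on regret are also separated. Computing at a predicted state is the basis of advanced-step predictive control [7], and limits of speculation for token generation are proved in [8]. Benefits of mixing fast and accurate components in layered control are shown in [9]. Our schedules use Kraft's construction [10], which is familiar from pinwheel scheduling [11], and our compensator is a form of error feedback [12]. The lower bounds combine classical bump functions [13] with a multiscale random path in the spirit of [14]. To our knowledge, the minimax errors of a team of blocking learned models have not been determined before.

### C. Contributions

We answer four questions, each up to constants that are independent of the team.

- **Q1** *How accurately can a team predict the unknown dynamics in real time?*
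- **Q2** *How accurately can it track?*
- **Q3** *What remains possible if the models are learned online and are reliable only at the current state?*
- **Q4** *How far is weighted averaging from these limits?*

One explicit function, the effective delay $H(a)$, answers the first two. For smoothness $s$, prediction is governed by $H(0)^s$ (Theorem 1) and tracking by $\int_0^1H(a)^s\,da$ (Theorem 2). Theorem 3 answers Q3, and Proposition 1 answers Q4.

### D. Notation

All norms and distances refer to the maximum norm $|\cdot|$. The first unit vector of $\mathbb R^n$ is $e_1$. We write $A\lesssim B$ if $A\le CB$, where $C$ depends only on $n$, the smoothness $s$ and the feedback gain $\lambda$. We write $A\asymp B$ if both directions hold.

## II. Problem Setting

### A. Problem Formulation

Consider $N$ robots with states $x_i=(q_i,\dot q_i)\in\mathbb R^{2n}$ and dynamics
$$\mathbf M(q_i)\ddot q_i+\mathbf C(x_i)\dot q_i+\mathbf g(q_i)=\tau_i+d(x_i).\tag{1}$$
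Only $d$ is unknown, and $\mathbf M$ is invertible. Put $f=\mathbf M^{-1}d$.

**Assumption 1.** Let $s>0$ and $m=\lceil s\rceil-1$. The partial derivatives of $f$ of orders $0,\dots,m$ are bounded by $1$. Those of order $m$ are Hölder continuous with exponent $s-m$ and constant $1$.

For $s\ge1$, the function $f$ is $L$-Lipschitz, with $L=1$ if $s=1$ and $L=2n$ otherwise.

**Assumption 2.** Each robot follows one of $G\le N$ references $r_g=(p_g,\dot p_g)$, and each reference has a follower. The initial positions are arbitrary, $|\dot p_g|\le1$, and $\dot p_g$ is $1$-Lipschitz. The agents know the past of the references but not their future.

The case $G=1$ is leader-following consensus. For $G=N$, every robot has its own reference, which may come from an adjoint system as in [1].

For a robot $i$ that follows $r_g$, let $\tilde q_i=q_i-p_g$ and $\varepsilon_i=x_i-r_g$. The computed-torque law
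$$\tau_i=\mathbf M(q_i)\big(\ddot p_g-2\lambda\dot{\tilde q}_i-\lambda^2\tilde q_i-u_i\big)+\mathbf C(x_i)\dot q_i+\mathbf g(q_i)\tag{2}$$
has a fixed gain $\lambda$ and gives
$$\ddot{\tilde q}_i+2\lambda\dot{\tilde q}_i+\lambda^2\tilde q_i=f(x_i)-u_i.\tag{3}$$
The compensation $u_i$ is to be designed.

### B. Learning with Blocking Computations

**Assumption 3.** Agent $j$ has a known delay $\Delta_j\in(0,1]$ and a known accuracy $\eta_j\in[0,1]$. When idle, it can start a query at any point $z\in\mathbb R^{2n}$. It is then blocked for a time of at most $\Delta_j$, after which the team receives an answer within distance $\eta_j$ of $f(z)$.

The model is thus a black box with an error certificate. As in [1], transmission times are neglected, so answers can be relayed over any connected graph. Remark 3 adds transmission times, and Section IV-C treats models that are accurate only at the current state.

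A *strategy* is a deterministic, measurable, causal rule that chooses the queries and the compensations. It may use time, the references, the answers, and readings of the errors $\varepsilon_i$ that are wrong by at most $\nu\in(0,\infty]$. A *run* on $[0,t]$ is any evolution consistent with the strategy, (3), Assumptions 1–3 and $|\varepsilon_i(0)|\le1$. A strategy is *admissible* if the closed loop is well posed and the errors are bounded uniformly over time and runs.

A *predictor* is a rule of the same kind that uses no readings. It chooses queries and outputs estimates $\hat y_g(t)$ of $f(r_g(t))$.

**Definition 1.** The *ultimate value* of an error is the upper limit, as $t\to\infty$, of its supremum at time $t$ over all runs on $[0,t]$. Let $P^*$ be the infimum over predictors of the ultimate value of $\max_g|\hat y_g-f(r_g)|$. Let $E^*$ be the infimum over admissible strategies of the ultimate value of $\max_i|\varepsilon_i|$.

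**Remark 1.** Some limit on feedback is needed, because exact readings and unlimited gain suppress any bounded $f$ without learning. Here the exact state acts through the fixed gain $\lambda$, and any further feedback is limited by $\nu$. The choice $\nu=\infty$ leaves only the fixed loop. Our lower bounds also hold if (2) contains another fixed causal feedback of the exact tracking errors that is Lipschitz in the supremum norm, such as a consensus coupling. The constants then depend on its gain.

**Problem:** Determine $P^*$ and $E^*$ for every team $(\Delta_j,\eta_j)_{j\le N}$, and construct rules that attain them.

## III. Optimal Cooperative Prediction

This section answers **Q1**.

### A. Effective Delay

For $b,h>0$ and $a\ge0$, define
$$\psi(b,h)=\min\{1,h/b\}^{n}\,\min\{1,h/b^2\}^{n-1},$$
$$K(h,a)=\frac1G\sum_{j:\ \eta_j\le h^s}\frac h{\Delta_j}\,\max\big\{\psi(\Delta_j,h),\ \mathbf 1[\Delta_j\le a]\big\},\tag{4}$$
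$$H(a)=\min\{h>0:\ K(h,a)\ge1\}.\tag{5}$$

To interpret (4), divide the state space into cells of side $h$. A moving reference enters about $1/h$ cells per unit time. If answers may arrive a time $a\ge\Delta_j$ late, agent $j$ knows which cells matter and can serve a share $h/\Delta_j$ of them. Otherwise it has to guess. The velocity is then uncertain by $\Delta_j$ in $n$ directions, and the position by $\Delta_j^2$ in the $n-1$ directions across the track. Only a fraction $\psi(\Delta_j,h)$ of the guesses is useful.

The function $K$ is nondecreasing and right-continuous in each argument. It satisfies $K(1,a)\ge1$ and
$$K(\omega h,a)\ge\omega K(h,a)\qquad(\omega\ge1).\tag{6}$$
Hence $H$ is a nonincreasing, right-continuous step function with values in $(0,1]$. It jumps only at the delays $\Delta_j$.

### B. Prediction with Speculative Queries

Each agent will be responsible for a periodic part of one grid, and slower agents receive sparser parts. The following form of Kraft's construction makes the parts fit together.

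**Lemma 1.** Let $\Gamma_0\supseteq\Gamma_1\supseteq\cdots$ be a finite chain of lattices, where $\Gamma_k$ has finite index $B_k$ in $\Gamma_0$. If integers $\mu_k\ge0$ satisfy $\sum_k\mu_k/B_k\ge1$, then $\Gamma_0$ can be partitioned using at most $\mu_k$ cosets of $\Gamma_k$ for each $k$.

*Proof:* See appendix. ∎

For a mesh width $h$, define the stencil $Q_h(x)=h\lfloor x/h\rfloor+h\{0,\dots,m\}^{2n}$. Tensor-product Lagrange interpolation on $Q_h(x)$ has bounded weights at $x$ and reproduces the Taylor polynomial of degree $m$. Answers of accuracy $\eta$ on the stencil therefore give an estimate $\hat y$ with
$$|\hat y-f(x)|\lesssim h^s+\eta.\tag{7}$$

Our predictor uses a mesh width $h\asymp H(0)$ and groups the agents by delay. Each group keeps querying those points of its own cosets that a reference could need next. The estimate is obtained by interpolation.

**Theorem 1.** Under Assumptions 1–3, for every $s>0$ and every team,
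$$P^*\asymp H(0)^s.$$

*Proof:* See appendix. ∎

The lower bound allows centralized coordination, adaptive queries, unlimited memory and arbitrary nonlinear aggregation.

**Remark 2.** For noninteger $s$, Theorem 1 also holds for the unit ball of the reproducing kernel Hilbert space of a fixed Matérn kernel of smoothness $s$. This space is the Sobolev space $W^{s+n,2}(\mathbb R^{2n})$. It embeds in the Hölder space of Assumption 1, and the single bump used in the lower bound has bounded norm in it. The case $s=1/2$ gives the square-root dependence found in [1].

## IV. Optimal Cooperative Control

This section answers **Q2**–**Q4**.

### A. Retroactive Compensation

An answer that is too late for prediction still reveals an earlier compensation error. The plant integrates that error, so an opposite input can cancel most of its effect.

Set $a_0=0$ and $h_0=H(0)$. As long as the minimum exists, define
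$$a_l=\min\{a:\ H(a)\le h_{l-1}/8\},\qquad h_l=H(a_l).$$
Let $\ell$ be the last index. We have $H>h_l/8$ on $[a_l,a_{l+1})$ and $H>h_\ell/8$ everywhere. Therefore
$$\sum_{l<\ell}(a_{l+1}-a_l)h_l^s+h_\ell^s\le2\cdot8^s\int_0^1H(a)^s\,da.\tag{8}$$

The next two lemmas give every level its own agents and an evenly spaced schedule.

**Lemma 2.** There are disjoint sets $S_1,\dots,S_\ell$ of agents such that every $j\in S_l$ has $\eta_j\le h_l^s$ and $h_l<\Delta_j\le a_l$, and
$$\sum_{j\in S_l}\frac1{\Delta_j}\ge \frac G{4h_l}.$$

*Proof:* See appendix. ∎

**Lemma 3.** Processors with delays $D_j$ and $\sum_j1/D_j\ge2/\delta$ can together start one query at every multiple of $\delta$.

*Proof:* See appendix. ∎

Fix a reference and write $y(t)=f(r_g(t))$. Suppose level $l$ provides an estimate $y_l(t)$ of $y(t)$ by time $t+A_l$, where $0=A_0<\dots<A_\ell$. Every follower of $r_g$ applies
$$u_i(t)=y_0(t)+\sum_{l=1}^{\ell}\big[y_l(t-A_l)-y_{l-1}(t-A_l)\big].\tag{9}$$
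Estimates that are missing during start-up are set to zero.

**Lemma 4.** Let $s\ge1$ and $\lambda\ge4L$. Suppose the $y_l$ are uniformly bounded and $|y-y_l|$ has ultimate value at most $\bar w_l$. Then (9) keeps the tracking errors uniformly bounded, with ultimate value at most
$$17\sum_{l<\ell}(A_{l+1}-A_l)\bar w_l+8\bar w_\ell/\lambda .$$

*Proof:* See appendix. ∎

A coarse estimate is thus charged only for the time until it is corrected.

### B. Analysis of Control Performance

**Theorem 2.** Under Assumptions 1–3, let $s\ge1$ and $\lambda\ge4L$. For every team and every $\nu\in(0,\infty]$,
$$E^*\asymp\min\Big\{\nu,\ \int_0^1H(a)^s\,da\Big\}.$$
The order of the integral is attained by (9), without any readings.

*Proof:* See appendix. ∎

For $a\ge\max_j\Delta_j$, the factor $\psi$ disappears from (4). Only the total rate $\sum_j1/\Delta_j$ of the sufficiently accurate agents remains. Latency and the dimension $n$ affect the integrand only on the interval $[0,\max_j\Delta_j)$.

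**Remark 3.** Suppose the answers of processor $j$ become usable only after an additional transmission time $D_j-\Delta_j$, during which it can keep computing, with $D_j\le1/2$. Theorems 1 and 2 then hold with processor $j$ replaced by $\lceil D_j/\Delta_j\rceil$ processors of delay $D_j$. Indeed, these can emulate processor $j$ in round-robin order. Conversely, processor $j$ can emulate them with delay $2D_j$ by serving requests in order of arrival. By (6), doubling all delays replaces $H(a)$ by at most $8^nH(a/2)$. The proofs of the two theorems do not require processors to be attached to robots.

### C. Purely Online Learning

In [1], an agent adds a measurement at its current state to its GP and evaluates the GP there. The error at that point is bounded by a multiple of the noise level, even if the data set was initially empty. No comparable accuracy is guaranteed elsewhere.

Accordingly, call a strategy *local* if agent $j$ can query only its current state $x_j(t)$. The strategy chooses the query times and receives the answers. It still observes the states only through the readings. Let $E^\circ$ be the minimax tracking error over admissible local strategies, and define
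$$K^\circ(h,a)=\sum_{j:\ \eta_j\le h,\ \Delta_j\le\max\{a,h\}}\frac h{\Delta_j},\qquad H^\circ(a)=\min\{h>0:K^\circ(h,a)\ge1\}.$$

**Theorem 3.** Let $G=1$, $s=1$, $\lambda\ge32$ and $\max_j\Delta_j\le1/68$. Then
$$E^\circ\asymp\min\Big\{\nu,\ \int_0^1H^\circ(a)\,da\Big\}.$$
The order of the integral is attained by staggering the query times and applying (9).

*Proof:* See appendix. ∎

### D. Comparison to Weighted Averaging

**Proposition 1.** Let $G=1$. Suppose every agent queries its current state without pause, and each $u_i(t)$ is a convex combination of the agents' latest answers. The weights may depend on any information. Then the ultimate tracking error is $\gtrsim\min_j\Delta_j$, for every $N$ and $s$, even with exact answers.

*Proof:* See appendix. ∎

This covers mixtures of experts, generalized products of experts and the aggregation rule of [1], when they are used in the loop (2). The full controller of [1] also has a switching term, which is not part of (2).

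## V. Examples

Throughout this section, $\nu=\infty$.

### A. Identical Agents

Let $\Delta_j=\Delta$ and $\eta_j=\eta$, and let $R=N/G$ be the number of agents per reference. Put
$$h_{\rm sp}=\max\big\{\Delta R^{-1/(n+1)},\ (\Delta^{3n-1}/R)^{1/(2n)}\big\}.$$
Solving (5) gives $H(a)=\max\{\eta^{1/s},h_{\rm sp}\}$ for $a<\Delta$, and $H(a)=\max\{\eta^{1/s},\Delta/R\}$ otherwise. Under their respective hypotheses, the theorems give the following orders.

| Task | Minimax error |
|---|---|
| Prediction | $\eta+h_{\rm sp}^s$ |
| Tracking | $\eta+(\Delta/R)^s+\Delta h_{\rm sp}^s$ |
| Tracking with purely online learning | $\eta+\Delta/N+\Delta^2$ |

If $G=N$, the first two rows have order $\eta+\Delta^s$. Identical agents with unrelated references therefore gain at most a constant factor from cooperation.

With a common reference and $N\le1/\Delta$, an online-learning team tracks as well as one agent whose processor is $N$ times faster. By Proposition 1, weighted averaging loses a factor of order at least $N$ in this range when $\eta\le\Delta/N$.

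### B. A Mixed Team

Consider purely online learning with $\eta_j=0$. One agent with delay $\Delta^2$ reaches an error of order $\Delta^2$. So does a team of $\lceil\Delta^{-2}\rceil$ agents with delay $\Delta$.

Together they have $H^\circ(a)=\Delta^2$ for $a<\Delta$ and $H^\circ(a)\asymp\Delta^3$ otherwise, so $E^\circ\asymp\Delta^3$. The mixed team is better than either part by a full power of $\Delta$. The fast agent supplies a provisional input, and the slow agents correct it.

## VI. Conclusion

We determined the minimax prediction and tracking errors of teams with arbitrary computational delays and model accuracies. Prediction requires guessing future states and gains slowly with team size. Tracking can use late answers and is governed by total throughput, up to an explicit latency term.

The results have three main limitations. The constants grow quickly with $n$. The control theorems require $s\ge1$, and their lower bounds concern Hölder balls rather than the smaller kernel-norm balls. Finally, the lower bounds use references that keep entering new territory, since a bounded workspace could eventually be tabulated with enough memory.

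## Appendix

### A. Proofs of Lemmas 1–3

*Lemma 1.* Treat $k=0,1,\dots$ in turn. Before step $k$, the uncovered set is a union of cosets of $\Gamma_k$, because the lattices are nested. Take $\mu_k$ of these cosets, or all of them if fewer remain. Unless this completes the partition, the covered density grows by $\mu_k/B_k$. These numbers sum to at least $1$. ∎

*Lemma 2.* Let $l\ge1$. Since $4h_l<h_0$, (6) gives $K(h_l,0)<1/4$, whereas $K(h_l,a_l)\ge1$. Only agents with $\eta_j\le h_l^s$ and $h_l<\Delta_j\le a_l$ contribute to the difference. The total rate $\sum1/\Delta_j$ of these candidates is therefore at least $3G/(4h_l)$.

For $l=1,2,\dots$, add unused candidates to $S_l$ until its rate reaches $G/(4h_l)$. Each candidate has rate below $1/h_l$, so $S_l$ takes at most $5G/(4h_l)$. Since $h_{l-1}\ge8h_l$, the earlier levels have taken at most $5G/(28h_l)$ in total. More than $G/(2h_l)$ is thus available at level $l$, which is twice what is needed. ∎

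*Lemma 3.* Let $k_j\ge0$ be minimal with $2^{k_j}\delta\ge D_j$. Then $2^{-k_j}\ge\min\{1,\delta/(2D_j)\}$, so $\sum_j2^{-k_j}\ge1$. By Lemma 1, $\mathbb Z$ is covered by giving each processor $j$ at most one coset of $2^{k_j}\mathbb Z$. The corresponding start times of that processor are at least $D_j$ apart. ∎

### B. Proof of Lemma 4

Let $w_l=y-y_l$ and
$$z(t)=\sum_{l<\ell}\int_{t-A_{l+1}}^{t-A_l}w_l(t')\,dt',\qquad w(t)=w_\ell(t-A_\ell).$$
For $t\ge A_\ell$, rearranging (9) gives $y-u_i=\dot z+w$ almost everywhere.

Drop the index $i$ and put $\sigma=\dot{\tilde q}+\lambda\tilde q-z$. By (3),
$$\dot\sigma=-\lambda(\sigma+z)+f(x)-f(r_g)+w,\qquad \dot{\tilde q}=-\lambda\tilde q+\sigma+z.$$
We have $|f(x)-f(r_g)|\le L|\varepsilon|$ and $|\varepsilon|\le|\sigma|+\lambda|\tilde q|+|z|$. Hence $W=2|\sigma|+\lambda|\tilde q|$ satisfies, almost everywhere,
$$\begin{aligned}\dot W&\le-(\lambda-2L)(|\sigma|+\lambda|\tilde q|)+(3\lambda+2L)|z|+2|w|\\&\le-\tfrac\lambda4W+4\lambda|z|+2|w|.\end{aligned}$$
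The right side of (3) is uniformly bounded, so $\varepsilon$ and $W$ are too. If $\bar z$ is the ultimate value of $|z|$, then the ultimate value of $W$ is at most $16\bar z+8\bar w_\ell/\lambda$. The claim follows from $|\varepsilon|\le W+|z|$ and $\bar z\le\sum_{l<\ell}(A_{l+1}-A_l)\bar w_l$. ∎

### C. Upper Bound in Theorem 1

Each agent can emulate two processors of delay $2\Delta_j$ by serving their requests in order of arrival. We use only the first here and reserve the second for Theorem 2.

Let $\Lambda\ge1$ be a constant fixed below, and let $h$ be the integer power of two in $[\Lambda H(0),2\Lambda H(0))$. By (6), $K(h,0)\ge\Lambda$. If $h>1$, the estimate $0$ has error at most $1\le h^s$. Assume therefore that $h\le1$, and use only agents with $\eta_j\le h^s$.

For $k\ge0$ with $2^kh\le1$, put
$$V_k=2^kh,\qquad P_k=\max\{h,V_k^2\},\qquad\Gamma_k=P_k\mathbb Z^n\times V_k\mathbb Z^n.$$
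These lattices are nested, $\Gamma_0=h\mathbb Z^{2n}$, and $P_k\le V_k$. Their indices are $B_k=(P_kV_k/h^2)^n\ge2^k$.

Agent $j$ belongs to class $k$ if $k$ is minimal with $\Delta_j\le V_k$. Let $\rho_k$ be the sum of $1/\Delta_j$ over class $k$. This class works in consecutive windows of length $2V_k$. In each window it can complete $\sum_j\lfloor V_k/\Delta_j\rfloor\ge\rho_kV_k/2$ queries.

Let a window begin at time $t$. By Assumption 2, every stencil point $(q,v)$ needed for $r_g$ during the next window satisfies
$$|q-p_g(t)-t'\dot p_g(t)|\le(m+9)P_k,\qquad|v-\dot p_g(t)|\le(m+5)V_k$$
for some $t'\in[2V_k,4V_k]$. This tube is known at time $t$. Split the range of $t'$ into pieces of length $P_k$. Each piece of the tube contains a bounded number of points of any coset of $\Gamma_k$. The whole tube thus contains at most $C_1V_k/P_k$ points of the coset, with $C_1=C_1(n,s)\ge1$.

Class $k$ can therefore query, in all $G$ tubes, every point of
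$$\mu_k=\lfloor\rho_kP_k/(2C_1G)\rfloor$$
fixed cosets. An agent $j$ of class $k$ has $V_k\le2\max\{h,\Delta_j\}$ and $P_k\le4\max\{h,\Delta_j^2\}$. Hence
$$P_k/B_k=h\,(h/V_k)^n(h/P_k)^{n-1}\ge8^{-n}h\,\psi(\Delta_j,h),$$
and
$$\sum_k\frac{\mu_k}{B_k}\ge\frac{K(h,0)}{2\cdot8^nC_1}-\sum_k\frac1{B_k}\ge\frac{\Lambda}{2\cdot8^nC_1}-2.$$

Take $\Lambda=6\cdot8^nC_1$. Lemma 1 then assigns every grid point to a class. For $t\ge2$, all points of $Q_h(r_g(t))$ have been answered by time $t$. By (7), the error is $\lesssim H(0)^s$. ∎

### D. Upper Bounds in Theorems 2 and 3

*The bound $\nu$.* For $\nu<\infty$, let $u_i$ be $1/\nu$ times the reading of $\sigma_i=\dot{\tilde q}_i+\lambda\tilde q_i$. Then $|\dot\sigma_i+(\lambda+1/\nu)\sigma_i|\le2+\lambda$. Thus $\sigma_i$, and with it $\varepsilon_i$, is ultimately $\lesssim\nu$. No queries are used.

*Theorem 2.* Let $y_0$ be the predictor of Appendix C. For $l\ge1$, use the second emulated processors of the agents in $S_l$. By Lemma 3, they can start a query every $16h_l/G$ time units.

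Put $C_2=(m+2)^{2n}$ and $h'=16C_2h_l$. During a time window of length $h'$, a reference traverses an arc of diameter at most $h'$. The stencils $Q_{h'}$ along this arc contain at most $C_2$ points in total. The next window has $C_2G$ start times, so these points can be queried for all references.

Since $h_l<a_l$, the answers needed for $y(t)$ arrive by time
$$t+2h'+2a_l\le t+A_l,\qquad A_l=(32C_2+2)a_l.$$
Interpolation gives a bounded estimate $y_l$ with $\bar w_l\lesssim h_l^s$. Lemma 4 and (8) complete the proof. ∎

*Theorem 3.* Define the levels from $H^\circ$. Inequalities (6) and (8) and the proof of Lemma 2 apply unchanged.

We have $h_0=\min_j\max\{\Delta_j,\eta_j\}$. Reserve a minimizing agent $j_0$ for level $0$. If it is a candidate for a level $l\ge1$, then $\eta_{j_0}<h_0$ and hence $\Delta_{j_0}=h_0$. Removing it costs a rate of at most $1/(8h_l)$, which the proof of Lemma 2 can spare. We may thus assume that $j_0$ lies in no $S_l$.

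Agent $j_0$ starts queries at the multiples of $h_0$, and $y_0(t)$ is its latest answer. By Lemma 3, the agents in $S_l$ can start a query at every multiple of $8h_l$. Let $y_l(t)$ be the answer to the last of these queries started by time $t$. It is available by $t+a_l$, so we take $A_l=a_l$.

All answers are bounded by $2$, so the ultimate tracking error $E$ is finite. A query of agent $j$ at time $t'$ returns $y(t')$ up to an error of $\eta_j+|\varepsilon_j(t')|$. We can therefore take $\bar w_l=9h_l+E$. Lemma 4 and (8) give
$$E\le C\int_0^1H^\circ(a)\,da+\big(17\max_j\Delta_j+8/\lambda\big)E.$$
The last coefficient is at most $1/2$. ∎

### E. A Random Reference

All three lower bounds use the following construction, whose random variables are independent.

Fix $\Theta\ge10$ and draw $t_0$ uniformly from $[\Theta,2\Theta]$. Until time $t_0$, the path cruises with $p(t)=te_1/2$. Epoch $k=0,1,\dots$ starts at $t_k$ and has scale $b_k=2^{-k}$. In this epoch, the path first coasts for a time $\theta_k$, uniform on $[0,b_k]$. It then has accelerations $\alpha_k$, $-\alpha_k$ and $\beta_k$, each for a time $b_k$. Both $\alpha_k$ and $\beta_k$ are uniform on $[-1/8,1/8]^n$.

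Thus $t_{k+1}=t_k+\theta_k+3b_k$. With $T=\lim_kt_k$,
$$T-t_k\le8b_k,\qquad|\dot p-e_1/2|\le1/4.$$
In particular, the first coordinate of $p$ increases with speed at least $1/4$. On $[0,T]$ it stays in $[0,\Theta+6]$.

The references are $p_g=p+4\Theta g\,e_1$. Draw $I$ uniformly from $\{1,\dots,G\}$ and $U$ uniformly from $[0,1]$. Define the test points
$$X_k=r_I(t_k+Ub_k),\qquad X_\infty=r_I(T),$$
and put $b_\infty=0$.

**Lemma 5.** Let the queries be generated causally from these references, and let each query of agent $j$ take exactly $\Delta_j$. Let $1\le k\le\infty$ and $0<h\le1$. The expected number of queries of agent $j$ that are answered by time $T$ and lie within distance $h$ of $X_k$ is
$$\lesssim\frac h{G\Delta_j}\max\big\{\psi(\Delta_j,h),\ \mathbf 1[\Delta_j\le16b_k]\big\}.$$

*Proof.* Let $\mathcal F_l$ be generated by $t_0$ and the variables of the epochs before $l$. We first show that, for $l<k$ and any $\mathcal F_l$-measurable point $z$,
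$$\Pr\big(|X_k-z|\le h\mid\mathcal F_l\big)\lesssim G^{-1}\min\{1,h/b_l\}\,\psi(b_l,h).\tag{10}$$

The references are far apart, so $z$ determines the only value of $I$ that can give a hit. This yields the factor $1/G$. Now condition on all variables except $(\theta,\alpha,\beta)=(\theta_l,\alpha_l,\beta_l)$, and write $b=b_l$ and $v=\dot p(t_l)$.

The velocity part of $X_k$ is a constant plus $b\beta$. It is within $h$ of its target with probability $\lesssim\min\{1,h/b\}^n$.

Given $\beta$, the position part is a constant plus $\theta v+b^2\alpha$. For $i\ge2$, subtract $v_i/v_1$ times its first coordinate from its $i$-th coordinate. This eliminates $\theta$, and $|v_i/v_1|\le1$. Given the first coordinate of $\alpha$, a hit therefore confines each other coordinate of $b^2\alpha$ to an interval of length $4h$. This has probability $\lesssim\min\{1,h/b^2\}^{n-1}$. Given all of $\alpha$, a hit confines $\theta$ to an interval of length $8h$. Multiplying these bounds proves (10).

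We now split the queries by their start times.

*Queries started before $t_0$.* They belong to the deterministic list of at most $3\Theta/\Delta_j$ queries that the agent would start in $[0,2\Theta]$ if the cruise never ended. A fixed point can be hit only if $t_0$ lies in an interval of bounded length, which has probability $\lesssim1/\Theta$. By (10) with $l=0$, their contribution is $\lesssim h\psi(1,h)/(G\Delta_j)$. Moreover, $\psi(1,h)\le\psi(\Delta_j,h)$.

*Queries started in $[t_l,t_{l+1})$ with $l\le k-2$.* They are $\mathcal F_{l+1}$-measurable, and only the first $\lfloor8b_l/\Delta_j\rfloor$ of them can be answered by time $T$. Apply (10) with $l+1$ and use $\psi(b/2,h)\le8^n\psi(b,h)$. Their total contribution is
$$\lesssim\frac1{G\Delta_j}\sum_{l:\ b_l\ge\Delta_j/8}\min\{b_l,h\}\,\psi(b_l,h).$$
The terms with $b_l\le h$ sum to at most $2h$, and they occur only if $\psi(\Delta_j/8,h)=1$. The terms with $b_l>h$ at least halve whenever $b_l$ doubles. The sum is therefore at most $4h\psi(\Delta_j/8,h)\lesssim h\psi(\Delta_j,h)$.

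*Queries started at or after $t_{k-1}$, for finite $k$.* At most $\lfloor16b_k/\Delta_j\rfloor$ of them are answered by time $T$. They are independent of $(I,U)$. A reference spends a time of at most $8h$ within distance $h$ of any point, so each query is a hit with probability at most $8h/(Gb_k)$. Their contribution is at most $128h/(G\Delta_j)$, and it vanishes if $\Delta_j>16b_k$. ∎

### F. Lower Bound in Theorem 1

Fix a smooth function $\chi:\mathbb R^{2n}\to[0,1]$ that equals $1$ for $|x|\le1/2$ and vanishes for $|x|\ge1$. A *bump* with center $z$ and radius $h\le1$ is the function
$$x\mapsto c_1h^s\chi\big((x-z)/h\big)e_1.$$
By scaling, its derivatives up to order $m$ and the Hölder seminorms in Assumption 1 are $\lesssim c_1$. Summing bumps with disjoint supports at most doubles these bounds. We fix $c_1\le1$ so small that every such finite sum satisfies Assumption 1.

Run any predictor on the random references, with zero answers and computation times $\Delta_j$. Let $h=c_0H(0)$ with $c_0\le1/2$. By (6),
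$$K(h,0)\le2c_0K(H(0)/2,0)<2c_0.$$
Consider the queries that come from agents with $\eta_j\le h^s$, are answered by time $T$, and lie within $h$ of $X_\infty$. By Lemma 5, their expected number is $\lesssim c_0$. For a small constant $c_0$, some realization has none.

Let $\varphi$ be the bump with center $X_\infty$ and radius $h$. Zero answers up to time $T$ are consistent with both $f=\varphi$ and $f=-\varphi$. For one of these functions, the error at time $T\ge\Theta$ is at least $c_1h^s$. Since $\Theta$ is arbitrary, $P^*\gtrsim H(0)^s$. ∎

### G. Lower Bound in Theorem 2

It suffices to consider an admissible strategy whose ultimate error is below some $E<\nu/2$, and to show that $\int_0^1H^s\lesssim E$. Choose $t_*$ such that all runs satisfy $|\varepsilon_i(t)|\le E$ for $t\ge t_*$.

The *nominal run* uses the random references, $f=0$, zero initial errors, exact readings, zero answers and computation times $\Delta_j$. Its queries are causal functions of the references, so Lemma 5 applies.

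Take $\Theta\ge t_*$ so large that, during $[0,t_*]$, no robot has its first position coordinate in any of the intervals $4\Theta g+[\Theta/2-1,\Theta+7]$. This is possible because the errors are uniformly bounded. All bumps below are supported over these intervals.

*Step 1: Much of the path is uncovered.* For $k\ge1$, let $\varrho_k=c_0H(16b_k)$ with $c_0\le1/4$. For $t\in[t_k,t_k+b_k]$, put $\varrho(t)=\varrho_k$. Call such a time *free* for $r_g$ if no query of an agent with $\eta_j\le\varrho_k^s$, answered by time $T$, lies within $2\varrho_k$ of $r_g(t)$.

By Lemma 5 and (6), the time $t_k+Ub_k$ fails to be free for $r_I$ with probability $\lesssim K(2\varrho_k,16b_k)<4c_0$. Fix $c_0$ so that this probability is at most $1/2$. Taking expectations, we find a realization and an index $g$ with
$$\int_{\rm free}\varrho(t)^s\,dt\ \ge\ \frac12\sum_{k\ge1}b_k\varrho_k^s\ \ge\ \frac{c_0^s}{32}\int_0^1H(a)^s\,da.\tag{11}$$
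The last step holds because $H$ is nonincreasing and the intervals $[16b_k,32b_k]$ cover $(0,1]$.

*Step 2: A hidden disturbance.* To each free time $t$, attach the closed interval of radius $\varrho(t)$ around the first coordinate of $p_g(t)$. Repeatedly select a longest interval that is disjoint from those already selected. The radii take finitely many positive values and the centers are bounded, so the process stops. Let $\mathcal T$ be the set of selected times.

The interval of every free $t$ meets that of some $t'\in\mathcal T$ with $\varrho(t')\ge\varrho(t)$. Then $|t-t'|\le8\varrho(t')$, and therefore
$$\int_{\rm free}\varrho(t)^s\,dt\le16\sum_{t'\in\mathcal T}\varrho(t')^{s+1}.$$

Let $\varphi$ be the sum of the bumps with centers $r_g(t')$ and radii $\varrho(t')$, for $t'\in\mathcal T$. Their supports are disjoint, so $\varphi$ satisfies Assumption 1. Since $r_g$ is $1$-Lipschitz, each bump takes its maximal value along $r_g$ during $[t'-\varrho(t')/2,t']\subset[t_0,T]$. The first component $\varphi_1$ thus satisfies
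$$\int_{t_0}^T\varphi_1(r_g(t))\,dt\ge\frac{c_1}{32}\int_{\rm free}\varrho(t)^s\,dt.\tag{12}$$

*Step 3: The strategy cannot detect it.* Solve (3) with $f=\varphi$, zero initial errors and the nominal inputs $u_i$. Present the nominal readings and zero answers to the strategy. We claim that this is a run on $[0,T]$.

Suppose a query $z$ of agent $j$ is answered by time $T$ and lies in the support of a bump of radius $\varrho_k$. The center of that bump belongs to a free time, so $\eta_j>\varrho_k^s\ge|\varphi(z)|$. At all other answered queries, $\varphi$ vanishes. The zero answers are therefore valid.

The new and nominal trajectories coincide until $t_*$. After that, as long as the readings are valid, both have errors at most $E$. They then differ by at most $2E<\nu$. By continuity, the readings remain valid up to time $T$.

*Step 4: Conclusion.* Let robot $i$ follow $r_g$, and let $\xi$ be its position in the new run minus its nominal position. Then
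$$\ddot\xi+2\lambda\dot\xi+\lambda^2\xi=\varphi(x_i),$$
where $x_i$ is its state in the new run. On $[t_0,T]$ we have $|\xi|,|\dot\xi|\le2E$ and $|\varphi(x_i)-\varphi(r_g)|\le LE$. Integrating over this interval, whose length is at most $8$, gives
$$\int_{t_0}^T\varphi_1(r_g(t))\,dt\lesssim E.$$
Together with (11) and (12), this proves the bound.

If the additional feedback of Remark 1 is present, it is kept in both runs. It adds a term of size $O(E)$ to the equation for $\xi$, and the conclusion is unchanged. ∎

### H. Lower Bound in Theorem 3

We follow Appendix G with $s=1$, a single reference $r$, and $\varrho_k=c_0H^\circ(16b_k)$, where $c_0\le1/32$. In the definition of free times, a query started at time $t'$ is represented by the point $r(t')$. These points are chosen causally, so Lemma 5 applies.

If $r(t')$ lies within $2\varrho_k$ of $X_k$, then $t'\ge t_k-8\varrho_k$. If the query is also answered by time $T$, then
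$$\Delta_j\le8b_k+8\varrho_k\le\max\{16b_k,16\varrho_k\}.$$
By Lemma 5, each such agent contributes $\lesssim\varrho_k/\Delta_j$ to the expected number of hits. The failure probability in Step 1 is thus $\lesssim K^\circ(16\varrho_k,16b_k)<32c_0$. We again fix $c_0$ to make it at most $1/2$.

Use only the epochs with $\varrho_k\ge E$. This lowers $\sum_{k\ge1}b_k\varrho_k$ by at most $E$, so some realization has
$$\int_{\rm free}\varrho(t)\,dt\ge\frac{c_0}{32}\int_0^1H^\circ(a)\,da-\frac E2.$$
Construct $\varphi$ as in Step 2.

In Step 3, the query points are now the actual states of the new run. Suppose the run is valid up to the start time $t'$ of a query that is answered by time $T$. If $x_j(t')$ lies in the support of a bump of radius $\varrho_k$, then $t'>t_*$ and $|x_j(t')-r(t')|\le E\le\varrho_k$. Hence $r(t')$ is within $2\varrho_k$ of the center of the bump. This forces $\eta_j>\varrho_k$, so the zero answer is valid.

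Every answer arrives at least $\min_j\Delta_j$ after its query starts. The continuation argument of Step 3 therefore again reaches time $T$. Step 4 then gives $\int_0^1H^\circ\lesssim E$. ∎

### I. Proof of Proposition 1

Let $f(x)=\frac12\sin(e_1^{\top}q)\,e_1$, which satisfies Assumption 1 for every $s$. Take $p(t)=te_1/4$, exact answers and computation times $\Delta_j$. Put $\Delta_{\min}=\min_j\Delta_j$, and let $E$ exceed the ultimate tracking error.

Let $k$ be a large integer and $t\in[8\pi k,8\pi k+1]$. Each latest answer stems from a query started at some $t'\in[t-2,t-\Delta_{\min}]$, and
$$\tfrac12\sin(t/4)-\tfrac12\sin(t'/4)\ge\tfrac18\cos(\tfrac12)\,\Delta_{\min}\ge\Delta_{\min}/10.$$
Replacing the reference by the actual states changes the left side by at most $E$. For any convex weights, the first component of $f(x_i(t))-u_i(t)$ is therefore at least $\Delta_{\min}/10-E$. Integrating (3) over this unit interval gives
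$$\Delta_{\min}/10-E\le(2+4\lambda+\lambda^2)E.$$
Hence $E\gtrsim\Delta_{\min}$. ∎
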